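# Active Learning on a Label Budget Under the Non-Stationary Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction in which at most $B$ of the $T$ labels may be requested and the best predictor changes at unknown times. We give one algorithm, which knows neither the number of changes nor the noise level.

For arbitrary sequences, $N$ experts and any bounded metric loss, its regret against every expert sequence with $S$ segments and total loss $L$ is
$$\tilde O\big(\sqrt{DL}+L\sqrt{D/B}+DT/B\big),\qquad D=S\ln N .$$
The leading term previously known for label-efficient prediction is $\sqrt{DLT/B}$.

For a class of VC dimension $d$ and a data distribution with $\mathcal S$ stationary segments, we find the rate for every profile of margin noise. Under Tsybakov noise with exponent $\kappa$ it is
$$T(D/T)^{\frac{1+\kappa}{2+\kappa}}+T(D/B)^{\min\{1,\frac{1+\kappa}{2}\}},\qquad D=d\mathcal S\le B .$$
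The same algorithm also handles a total variation budget. Our lower bounds match these rates up to logarithmic factors for experts and for halfspaces. Once two changes are allowed, they match the switching rates in $T$, $B$ and $\mathcal S$ for every VC class with at least three classifiers.

## 1 Introduction

A deployed classifier, such as a spam filter or a fraud detector, must act on every item of a long stream. True labels come from human reviewers, so only a small part of the stream can be labeled. In each round the learner sees an instance, predicts its label, and then decides whether to request the true label. It may make $B$ requests in $T$ rounds, and it learns nothing about its loss in the other rounds.

For i.i.d. data, the theory of active learning explains how to spend such a budget. Labels should go to instances on which the plausible classifiers disagree. The savings can be exponential, and they depend on the geometry of the class through its star number [12].

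Real streams change, however. A learner that no longer queries where it is confident cannot notice a change there. A learner that queries uniformly at random notices changes but gives up the savings. Practical methods mix the two rules [23]. To our knowledge, the best trade-off between regret and labels under noise and abrupt changes was unknown, even for thresholds and a known number of changes.

We determine this trade-off with one algorithm (Section 3) and one family of hard instances (Section 5). The results are as follows.

- **Arbitrary sequences.** We replace the term $\sqrt{DLT/B}$ of label-efficient prediction [4] by $\sqrt{DL}+L\sqrt{D/B}$, and show that the resulting bound is optimal up to logarithms. For example, let $L=B=T^{2/3}$ and let $D$ be polylogarithmic. The regret drops from $T^{1/2}$ to $T^{1/3}$, which is the rate with all labels revealed.
- **Margin noise.** We give the minimax rate for every noise profile. For a fixed class and at least two changes, the star number has no effect on the rate.
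- **When choosing queries helps.** Under Tsybakov noise, passive learning from $B/\mathcal S$ labels per segment has regret of order $T(D/B)^{(1+\kappa)/(2+\kappa)}$. Our rate improves this exponent of $D/B$ for every $0<\kappa<\infty$. Under Massart noise the two exponents coincide.

The main idea is to sort the rounds into dyadic levels of disagreement and to probe every level at random with the same share of the budget. Section 4 outlines the analysis. The appendix contains complete proofs.

### 1.1 Related Work

**Label-efficient prediction:** Cesa-Bianchi, Lugosi and Stoltz [4] query uniformly at random and allow any bounded loss. Applied to expert sequences, their small-loss bound is $\tilde O(\sqrt{DLT/B}+DT/B)$. Karimi et al. [16] query according to the disagreement among the experts. Against a fixed expert they obtain regret $O(\sqrt{T\ln N})$ with $O(L+\sqrt{T\ln N})$ labels. With that many labels our bound is polynomially smaller whenever $\sqrt T\ll L\ll T$. Castro, Hellström and van Erven [2] use a related rule, which keeps the worst-case regret and saves labels on benign data.

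**Active learning:** For i.i.d. data, Hanneke and Yang [12] find the minimax label complexity under Tsybakov noise, given unlimited unlabeled data. Hanneke [10] shows that the leading term of the agnostic label complexity is $d\beta^2/\varepsilon^2$, where $\beta$ is the best error rate in the class and $\varepsilon$ is the excess error. Our terms $T(D/B)^{(1+\kappa)/2}$ and $L\sqrt{D/B}$ are the counterparts of these results, and we claim no new label exponent for i.i.d. data. Huang, Salgia and Zhao [14] study regret and labels on stationary streams.

**Non-stationary learning:** Yang [21] studies active learning with a drifting marginal and a fixed target. Hanneke, Kanade and Yang [11] treat a noise-free target with bounded drift per round. Moroshko and Crammer [19] treat drifting linear models. These works do not give minimax rates for noisy, switching distributions.

**Tools from earlier work:** Our weights follow Fixed Share [13, 3] with a second-order learning rate [5]. Our loss estimate is of the doubly robust type [8], which has also been used in label-efficient prediction [18]. Covering a VC class with past instances follows [17, 20]. As in [6, 22], we reduce the variation case to the switching case by a partition used only in the analysis. The lower bound combines the hidden time interval of [9] with the sparse classes of [7, 12] and the coin-testing argument of [15].

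## 2 Preliminary and Model

Throughout, $T\ge2$ and $1\le B\le T$ are integers. The notation $\tilde O$ hides only powers of $\log T$. We use two models, and reduce the second to the first.

**Definition 1 (Budgeted Prediction with Expert Advice).** The label space $\mathcal Y$ is a compact metric space with metric $\ell\le1$. There are $N\ge2$ experts. Their advice $f_{t,1},\dots,f_{t,N}\in\mathcal Y$ and the labels $y_t\in\mathcal Y$ are fixed before play starts. In round $t$ the learner sees the advice, predicts $\hat y_t$, and then may query $y_t$. It makes at most $B$ queries and receives no other feedback.

Examples are the zero-one loss on any finite label set and the absolute loss on $[0,1]$. For a distribution $\pi$ on $\mathcal Y$, we write $\ell(\pi,y)=\mathbb E_{a\sim\pi}\ell(a,y)$.

**Definition 2 (Tracking Regret).** A sequence has at most $S$ segments if it changes value at most $S-1$ times. Let $L_S$ be the minimum of $\sum_t\ell(f_{t,i_t},y_t)$ over such sequences $i_1,\dots,i_T$. Then
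$$\mathrm{Reg}(S)=\mathbb E\sum_{t=1}^T\ell(\hat y_t,y_t)-L_S .$$

**Definition 3 (Non-stationary Active Learning).** Let $\mathcal H$ be a class of binary classifiers with VC dimension $d\ge1$, and let $\ell$ be the zero-one loss. The pairs $(X_t,Y_t)\sim P_t$ are independent, and the unknown distributions $P_t$ are fixed in advance. The learner sees $X_t$, predicts $\hat y_t$, and then may query $Y_t$, at most $B$ times in total. With $\mathrm{er}_t(h)=P_t(h(X)\ne Y)$,
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell(\hat y_t,Y_t)-L^*,\qquad L^*=\sum_{t=1}^T\inf_{h\in\mathcal H}\mathrm{er}_t(h).$$

We make the usual measurability assumptions on $\mathcal H$. Non-stationarity is measured by
$$\mathcal S=1+\sum_{t=2}^T\mathbb I\{P_t\ne P_{t-1}\},\qquad \mathcal V=\sum_{t=2}^T\|P_t-P_{t-1}\|_{\mathrm{TV}} .$$
Both the marginal and the conditional distribution may change.

**Definition 4 (Noise Profile).** A profile is a nondecreasing function $n:[0,1]\to[0,T]$ with $n(1)=T$. The margin in round $t$ is $\Delta_t=|2\Pr(Y_t=1\mid X_t)-1|$. The environment has profile $n$ if each $P_t$ has a Bayes classifier $h_t^*\in\mathcal H$ and
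$$\sum_{t=1}^T\Pr(\Delta_t\le\gamma)\le n(\gamma)\qquad\text{for all }\gamma\in[0,1].$$

Tsybakov noise with exponent $\kappa\ge0$ is the profile $n(\gamma)=T\min\{1,C_0\gamma^\kappa\}$, where $C_0\ge1$. Massart noise is a profile that vanishes below a positive constant.

Our rates are expressed by two functions:
$$\Phi(D,L)=\min\Big\{T,\ \sqrt{DL}+L\sqrt{D/B}+DT/B\Big\},$$
$$\rho(D)=\sup_{0<\gamma\le1}\ \min\Big\{\gamma\,n(\gamma),\ \frac D\gamma\Big(1+\frac{n(\gamma)}B\Big)\Big\}.$$
Both are nondecreasing in $D$. Multiplying $D$ by $a\ge1$ multiplies each of them by at most $a$.

## 3 Algorithm

The algorithm LevelQuery uses the constants
$$J=\lceil\log_2T\rceil,\quad \Lambda=1+\ln\big(N(T+1)^2\big),\quad \lambda=4(J+2)^2(1+\ln T),\quad b=B/\lambda,\quad \Gamma=2T/b .$$

It consists of $J+2$ *units*. A unit has a parameter $K$ and $m$ inputs. In round $t$ its inputs are distributions $\pi_{t,1},\dots,\pi_{t,m}$ on $\mathcal Y$.

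- For $j=0,\dots,J$, *tracker* $j$ has $K=2^j\Lambda$. Its inputs are the point masses at the experts' advice.
- The *master* has $K=\Lambda$. Its inputs are the outputs of the $J+1$ trackers.

Each unit keeps its own copy of the variables below, except that $q_t$ and $Q_t$ are shared.

---

**Algorithm 1: LevelQuery**

Each unit starts with uniform weights $w_1$ on its inputs. For $t=1,\dots,T$:

**Step 1. Predict.** Each tracker, and then the master, outputs $\pi_t=\sum_iw_{t,i}\pi_{t,i}$. Draw $\hat y_t$ from the master's output.

**Step 2. Guess the label and find the level.** Each unit computes:

- a guess $\tilde y_t\in\arg\min_y\ell(\pi_t,y)$ and the disagreement $u_t=\ell(\pi_t,\tilde y_t)$;
- the level $\bar u_t$, which is the smallest element of $\{1,2^{-1},\dots,2^{-J}\}$ that is at least $u_t$;
- the count $c_t=|\{s\le t:\bar u_s=\bar u_t\}|$.

**Step 3. Query at random.** Let $q_t$ be the maximum of $\min\{1,b/c_t\}$ over the units. Draw $Q_t\sim\mathrm{Bernoulli}(q_t)$, and query $y_t$ if $Q_t=1$. If this query would exceed the budget, stop and predict arbitrarily from then on.

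**Step 4. Update.** Each unit sets
$$g_t(a)=\ell(a,\tilde y_t)+\frac{Q_t}{q_t}\big[\ell(a,y_t)-\ell(\tilde y_t,y_t)-\ell(a,\tilde y_t)\big],$$
$$g_{t,i}=\mathbb E_{a\sim\pi_{t,i}}g_t(a),\qquad v_t=\sum_iw_{t,i}g_{t,i}^2,\qquad \eta_t=\Big(\Gamma^2+\frac1K\sum_{s<t}v_s\Big)^{-1/2},$$
$$\tilde w_{t+1,i}=\frac{w_{t,i}e^{-\eta_tg_{t,i}}}{\sum_{i'}w_{t,i'}e^{-\eta_tg_{t,i'}}},\qquad w_{t+1,i}=\frac{T\,\tilde w_{t+1,i}+1/m}{T+1}.$$

---

Step 3 gives each level of each unit the same allowance of labels. A rare level is queried almost always. A common level is queried sparsely but is never abandoned, so changes in confident regions are still noticed. Step 4 treats the guess as the label, and applies an importance-weighted correction only when a query shows the guess to be wrong. For the zero-one loss, a round takes $O(N\log T)$ operations.

An example shows why both steps are needed. Suppose that $u_t=1/2$ in $L$ rounds and $u_t=L/T$ in the others, and that the guess is wrong about $L$ times in each kind of round.

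- Under uniform querying, rounds of the first kind contribute about $LT/b$ to $\sum_tv_t$. Step 3 queries them with probability at least $\min\{1,b/L\}$, which lowers this to about $L+L^2/b$.
- Under plain importance weighting, rounds of the second kind also contribute about $LT/b$. In Step 4 only the $L$ wrong guesses receive a large weight, which again leaves about $L+L^2/b$.

**Experts for a VC class.** In the model of Definition 3, we use one expert for each triple $(s,s',i)$ with $1\le s\le s'\le T$ and $1\le i\le(T+1)^d$. It predicts $0$ through round $s'$. Afterwards it follows a fixed member of $\mathcal H$ that realizes the $i$-th labeling of $X_s,\dots,X_{s'}$, or predicts $0$ if there are fewer than $i$ labelings. By Sauer's lemma every labeling has an expert. Here $\Lambda=O(d\log T)$.

**Theorem 1 (Arbitrary Sequences).** Simultaneously for all $S\in[T]$, with $D=S\Lambda$, LevelQuery satisfies
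$$\mathrm{Reg}(S)=O\big(\sqrt{DL_S}+L_S\sqrt{D/b}+DT/b\big).$$
In particular, $\mathrm{Reg}(S)=\tilde O(\Phi(S\ln N,L_S))$.

**Theorem 2 (Switching Regret).** In the model of Definition 3, LevelQuery satisfies:

1. $\mathrm{Reg}=\tilde O(\Phi(d\mathcal S,L^*))$, with no assumption on the noise.
2. $\mathrm{Reg}=O(\log^5T)\cdot\rho(d\mathcal S)$, if the environment has profile $n$.

**Theorem 3 (Regret under Bounded Variation).** If the environment has profile $n$, then $\mathrm{Reg}=O(\log^5T)\cdot\rho_{\mathcal V}$, where
$$\rho_{\mathcal V}=\min_{S\in[T]}\{\rho(dS)+T\mathcal V/S\}.$$

**Corollary 1 (Tsybakov Noise).** Fix $\kappa$ and $C_0$. If $D=d\mathcal S\le B$, then $\mathrm{Reg}=\tilde O(\rho(D))$ with
$$\rho(D)=\Theta\Big(T(D/T)^{\frac{1+\kappa}{2+\kappa}}+T(D/B)^{\min\{1,\frac{1+\kappa}2\}}\Big).$$

The first term is the rate with all labels revealed. It dominates exactly when $B/T\ge(D/T)^{\min\{1,\kappa\}/(2+\kappa)}$. The saving is largest at $\kappa=1$, where $D^{1/3}T^{2/3}$ labels suffice.

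## 4 Proof Sketch for the Regret Analysis

We analyze the *uncapped run*, in which the stopping rule of Step 3 is ignored.

**Lemma 1 (Budget).** The expected loss of LevelQuery exceeds that of the uncapped run by at most $T/B$.

For a unit, let $\xi_t=\ell(\tilde y_t,y_t)$ be the loss of its guess, and define
$$W=\sum_{t=1}^T\bar u_t\Big(1+\frac{4\xi_tc_t}{b}\Big).$$

**Lemma 2 (Regret of a Unit).** Fix the advice and the labels. For a unit with parameter $K$ and any fixed sequence $i_1,\dots,i_T$ of its inputs with at most $K/\Lambda$ segments,
$$\mathbb E\sum_t\big[\ell(\pi_t,y_t)-\ell(\pi_{t,i_t},y_t)\big]\le5\sqrt K\ \mathbb E\sqrt W+2KT/b .$$

In each theorem we bound $W$ by the unit's own loss or regret and solve the resulting inequality. We do this for a suitable tracker and then for the master.

### 4.1 Proof Sketch of Theorem 1

Both $u_t$ and $\xi_t$ are at most twice the unit's loss in round $t$. Also, $\bar u_tc_t$ is at most the sum of all the levels $\bar u_s$. This gives a bound in which $T$ does not appear.

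**Lemma 3.** With $Z=1+\sum_t\ell(\pi_t,y_t)$, we have $W\le2Z+16Z^2/b$.

The two terms produce $\sqrt{DL_S}$ and $L_S\sqrt{D/b}$.

### 4.2 Proof Sketch of Theorems 2 and 3

An *$(S,\delta)$-partition* splits $[T]$ into at most $S$ intervals, such that any two distributions in the same interval are within total variation distance $\delta$.

**Lemma 4 (Approximation).** Given an $(S,\delta)$-partition, some sequence of experts, determined by $X_1,\dots,X_T$, has at most $S(J+1)$ segments and expected loss at most $L^*+3\delta T+O(dS\log^2T)$.

The learner does not see the margins. Within one level, however, the counts $c_t$ are $1,2,3,\dots$, so their sum is at most the sum of the ranks of the corresponding margins. We can therefore bound $W$ as if round $t$ were queried with probability about $b/n(\Delta_t)$.

**Lemma 5 (Margins).** Suppose that the environment has profile $n$ and that $b\ge1+\ln T$. Let $D\ge1$ satisfy $\rho:=\rho(D)<T$. Then for every unit, $R=\mathbb E\sum_t\ell(\pi_t,Y_t)-L^*$ satisfies
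$$D\ \mathbb EW\le20\lambda\rho\,(R+\rho).$$

Lemmas 2, 4 and 5 give $\mathrm{Reg}\le12\delta T+O(\log^5T)\,\rho(dS)$ for every $(S,\delta)$-partition. Two choices of partition then give Theorem 2(2) and Theorem 3. Theorem 2(1) follows from Theorem 1 and Lemma 4.

## 5 Lower Bounds for Active Learning in Non-stationary Environments

**Theorem 4.** Fix any learner and any profile $n$. Each lower bound below holds in some environment of the stated kind, with an absolute constant.

1. **Every class.** Let $|\mathcal H|\ge3$ and $3\le S\le T$. With profile $n$ and $\mathcal S\le S$, we have $\mathrm{Reg}=\Omega(\rho(S))$.
2. **Halfspaces.** Let $\mathcal H$ be the halfspaces of $\mathbb R^{d-1}$, with $d\ge3$, and let $S\in[T]$. With profile $n$ and $\mathcal S\le S$, we have $\mathrm{Reg}=\Omega(\rho(dS))$. For $0<V\le T$, with profile $n$ and $\mathcal V\le V$, we have $\mathrm{Reg}=\Omega(\rho_V)$.
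3. **Small loss.** Let $0\le L\le T$, and replace the profile condition by $L^*\le L$. The switching bounds in parts 1 and 2 become $\Omega(\Phi(S,L))$ and $\Omega(\Phi(dS,L))$.
4. **Experts.** Let $N\ge2$ and $3\le S\le T$, and let $0\le L\le T$ be an integer. On some binary sequence with $L_S\le L$,
$$\mathrm{Reg}(S)=\Omega\Big(\Phi\Big(S\max\Big\{1,\frac{\ln N}{\ln(T+1)}\Big\},\,L\Big)\Big).$$

Thus Theorem 1 is optimal up to logarithms, and so are Theorems 2 and 3 for halfspaces. For every class with at least three classifiers, Theorem 2 is optimal up to a factor $\tilde O(d)$ once $\mathcal S\ge3$.

All four parts use one construction. There are $G$ groups of $M$ cells, and in each group the Bayes label may be flipped on one hidden cell. Finding the flips takes about $GM/\gamma^2$ labels, and we choose $M$ so that the learner cannot obtain that many.

For halfspaces the cells are points of the domain. For a general class they are time slots. In other words, time supplies the star set that a class such as the thresholds lacks.

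## 6 Conclusion and Further Work

We have determined, up to logarithmic factors, how regret depends on the label budget, the horizon and the number of changes. One algorithm attains these rates for arbitrary sequences and for every noise profile.

Three questions remain. First, our bounds for a general class leave a factor of $d$ undetermined, and we have not optimized the logarithms. Second, our algorithm for a VC class uses $T^{O(d)}$ experts, and an oracle-efficient version would be useful. Third, we have treated only environments that do not react to the learner.

## References

[1] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

[2] R. M. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. *NeurIPS*, 2023.

[3] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NeurIPS*, 2012.

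[4] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

[5] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[6] Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. *COLT*, 2019.

[7] S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.

[8] M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.

[9] A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

[10] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[11] S. Hanneke, V. Kanade, L. Yang. Learning with a drifting target concept. *ALT*, 2015.

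[12] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[13] M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[14] B. Huang, S. Salgia, Q. Zhao. Disagreement-based active learning in online settings. arXiv:1904.09056.

[15] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

[16] M. R. Karimi, N. M. Gürel, B. Karlaš, J. Rausch, C. Zhang, A. Krause. Online active model selection for pre-trained classifiers. *AISTATS*, 2021.

[17] A. Lazaric, R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

[18] S. Mitra, A. Gopalan. On adaptivity in information-constrained online learning. *AAAI*, 2020.

[19] E. Moroshko, K. Crammer. Selective sampling with drift. *AISTATS*, 2014.

[20] C. Wu, A. Grama, W. Szpankowski. Online learning in dynamically changing environments. *COLT*, 2023.

[21] L. Yang. Active learning with a drifting distribution. *NeurIPS*, 2011.

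[22] H. Zhao, W. Chen. Online second price auction with semi-bandit feedback under the non-stationary setting. *AAAI*, 2020.

[23] I. Žliobaitė, A. Bifet, B. Pfahringer, G. Holmes. Active learning with drifting streaming data. *IEEE Transactions on Neural Networks and Learning Systems*, 2014.

## A Proof of Theorem 1

In this section the advice and labels are fixed, and $\mathbb E_t$ denotes expectation given $Q_1,\dots,Q_{t-1}$. These coins determine $q_t$ and each unit's $w_t,\pi_t,\tilde y_t,\bar u_t,c_t$ and $\xi_t$. By construction, every unit satisfies
$$u_t\le\bar u_t\le2u_t+1/T,\qquad q_t\ge b/T,\qquad 1/q_t-1\le c_t/b. \tag{1}$$
We also use the standard inequality
$$\sum_t\frac{a_t}{\sqrt{a_1+\dots+a_t}}\le2\sqrt{\textstyle\sum_ta_t}\qquad\text{for }a_t\ge0,\text{ with }0/0=0. \tag{2}$$

**Proof of Lemma 1.** Within one level of one unit, the counts are $1,2,\dots$. So the terms $b/c_t$ of that level sum to at most $b(1+\ln T)$. There are $J+2$ units with $J+1$ levels each, so $\sum_tq_t\le B/4$ on every run.

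Since $\mathbb E_te^{Q_t}\le e^{(e-1)q_t}$, we have $\mathbb E\exp\big(\sum_tQ_t-(e-1)\sum_tq_t\big)\le1$. By Markov's inequality,
$$\Pr\Big(\sum_tQ_t>B\Big)\le e^{(e-1)B/4-B}\le e^{-B/2}\le1/B .$$
Outside this event the two runs coincide. On it, their losses differ by at most $T$. ∎

**Proof of Lemma 2.** The proof has three parts.

*Part 1: the estimate.* Let $z_t(a)=\ell(a,y_t)-\xi_t-\ell(a,\tilde y_t)$ be the bracket in Step 4. The triangle inequality gives
$$|\ell(a,\tilde y_t)-\xi_t|\le\ell(a,y_t)\le\ell(a,\tilde y_t)+\xi_t .$$
Hence $-2\min\{\ell(a,\tilde y_t),\xi_t\}\le z_t(a)\le0$. It follows that $z_t(a)^2\le4\xi_t\,\ell(a,\tilde y_t)$ and $|g_t(a)|\le2/q_t\le\Gamma$.

The conditional mean of $g_t(a)$ is $\ell(a,y_t)-\xi_t$, whose absolute value is at most $\ell(a,\tilde y_t)\le1$. The conditional variance is $(1/q_t-1)z_t(a)^2$. By (1),
$$\mathbb E_t\,g_t(a)^2\le\ell(a,\tilde y_t)\,(1+4\xi_tc_t/b).$$
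Jensen's inequality gives $v_t\le\mathbb E_{a\sim\pi_t}g_t(a)^2$. Therefore
$$\mathbb E_t\,g_{t,i}=\ell(\pi_{t,i},y_t)-\xi_t,\qquad \mathbb E_t\,v_t\le a_t:=\bar u_t(1+4\xi_tc_t/b). \tag{3}$$

*Part 2: a pathwise bound.* We have $|\eta_tg_{t,i}|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. So
$$\ln\sum_iw_{t,i}e^{-\eta_tg_{t,i}}\le-\eta_t\sum_iw_{t,i}g_{t,i}+\eta_t^2v_t .$$
Put $\phi_{t,i}=-\ln w_{t,i}$. Since $w_{t,i}\ge1/(m(T+1))$ and $m\le N(T+1)$, we have $0\le\phi_{t,i}\le\Lambda-1$. Using $\tilde w_{t+1,i}\le(1+1/T)w_{t+1,i}$, we get for every $i$
$$\sum_{i'}w_{t,i'}g_{t,i'}-g_{t,i}\le\frac1{\eta_t}\ln\frac{\tilde w_{t+1,i}}{w_{t,i}}+\eta_tv_t\le\frac{\phi_{t,i}-\phi_{t+1,i}+1/T}{\eta_t}+\eta_tv_t. \tag{4}$$

The sequence $1/\eta_t$ is nondecreasing. On a segment $[s,s']$ where $i_t=i$, summation by parts gives
$$\sum_{t=s}^{s'}\frac{\phi_{t,i}-\phi_{t+1,i}}{\eta_t}\le\frac{\phi_{s,i}}{\eta_s}+\sum_{t=s+1}^{s'}\phi_{t,i}\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{\Lambda-1}{\eta_T}.$$
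There are at most $K/\Lambda$ segments, and the terms $1/(T\eta_t)$ add at most $1/\eta_T$. So the first terms on the right of (4) sum to at most
$$K/\eta_T\le K\Gamma+\sqrt{K\textstyle\sum_tv_t}.$$

Next, $v_t\le\Gamma^2\le K\Gamma^2$ implies $\eta_t\le\sqrt{K/(v_1+\dots+v_t)}$. By (2), the terms $\eta_tv_t$ sum to at most $2\sqrt{K\sum_tv_t}$. Altogether,
$$\sum_t\Big(\sum_iw_{t,i}g_{t,i}-g_{t,i_t}\Big)\le3\sqrt{K\textstyle\sum_tv_t}+K\Gamma. \tag{5}$$

*Part 3: expectations.* By (3), the expectation of the left side of (5) is the left side of the lemma. For the right side we prove a case of the concave martingale inequality in [1].

Let $A_t=a_1+\dots+a_t$. Then $A_t$ is positive, it is determined by $Q_1,\dots,Q_{t-1}$, and $A_T=W$. We have $\sum_tv_t\le\sqrt W\sum_tv_t/\sqrt{A_t}$. The Cauchy–Schwarz inequality, (3) and (2) give
$$\mathbb E\sqrt{\textstyle\sum_tv_t}\le\big(\mathbb E\sqrt W\big)^{1/2}\Big(\mathbb E\sum_t\frac{a_t}{\sqrt{A_t}}\Big)^{1/2}\le\sqrt2\ \mathbb E\sqrt W .$$
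Since $3\sqrt2\le5$ and $\Gamma=2T/b$, the lemma follows. ∎

**Proof of Lemma 3.** The guess minimizes $\ell(\pi_t,\cdot)$, so $u_t\le\ell(\pi_t,y_t)$. Averaging the triangle inequality over $a\sim\pi_t$ gives
$$\xi_t\le u_t+\ell(\pi_t,y_t)\le2\ell(\pi_t,y_t).$$
Hence $\sum_t\xi_t\le2Z$, and by (1), $\sum_t\bar u_t\le2Z$. At least $c_t$ rounds have level $\bar u_t$, so $\bar u_tc_t\le\sum_s\bar u_s\le2Z$. Thus $W\le2Z+(4/b)(2Z)(2Z)$. ∎

**Proof of Theorem 1.** Let $j=\lceil\log_2S\rceil$, $K=2^j\Lambda\le2D$ and $A=KT/b$. Note that $A\ge K\ge1$. If $K/b>1/6400$, the regret is at most $T=O(A)$. So assume $K/b\le1/6400$.

We compare tracker $j$ with the best expert sequence having at most $S$ segments. We compare the master with its fixed input $j$. Both units have parameter at most $K$. In either comparison, let $x$ be one plus the expected loss of the unit, and let $x_0$ be one plus the expected loss of its comparator. Lemmas 2 and 3 and Jensen's inequality give
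$$x-x_0\le5\sqrt{2Kx}+20x\sqrt{K/b}+2A. \tag{6}$$

The first term on the right is at most $x/4+50K$, and the second is at most $x/4$. So $x\le2x_0+104A$. Applying this to the tracker and then to the master shows that $x=O(L_S+A)$ for both.

Substitute this into the right side of (6) and add the two inequalities. The regret of the uncapped run is
$$O\big(\sqrt{K(L_S+A)}+(L_S+A)\sqrt{K/b}+A\big)=O\big(\sqrt{KL_S}+L_S\sqrt{K/b}+A\big).$$
Lemma 1 adds at most $T/B\le A$. The last claim of the theorem follows because the regret is also at most $T$. ∎

## B Proof of Theorems 2 and 3

**Proof of Lemma 4.** Fix an interval of the partition, and let $s$ be its first round. Choose $h\in\mathcal H$ with $\mathrm{er}_s(h)\le\inf_{\mathcal H}\mathrm{er}_s+1/T$. For every $t$ in the interval,
$$\mathrm{er}_t(h)\le\inf_{\mathcal H}\mathrm{er}_t+2\delta+1/T .$$

In round $s$ use any expert. For $m=1,2,4,\dots,2^{J-1}$, consider the block of rounds of the interval that lie in $[s+m,s+2m-1]$. If the block is nonempty, use in it the expert $(s,s+m-1,i)$ whose classifier $h'$ agrees with $h$ on $X_s,\dots,X_{s+m-1}$. This covers the interval with at most $J+1$ segments.

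To compare $h'$ with $h$, draw independent copies $X'_r$ of $X_r$ for $s\le r<s+m$. Let $U$ be the largest number of disagreements with $h$ on the copies, among the classifiers in $\mathcal H$ that agree with $h$ on the originals.

Swapping each pair $(X_r,X'_r)$ independently with probability $1/2$ preserves the joint law. Condition on the $2m$ points and fix one labeling of them. The probability that the swaps leave it with no disagreement on the originals and at least $z$ on the copies is at most $2^{-z}$. By Sauer's lemma, $\Pr(U\ge z)\le(2m+1)^d2^{-z}$. Since $h'$ is independent of the copies,
$$\mathbb E\sum_{r=s}^{s+m-1}P_r(h'\ne h)\le\mathbb EU\le d\log_2(2m+1)+2 .$$

For each round $t$ of the block, $X_t$ is independent of $h'$, and
$$P_t(h'\ne h)\le\delta+\frac1m\sum_{r=s}^{s+m-1}P_r(h'\ne h).$$
The block has at most $m$ rounds. So the expected number of its rounds with $h'(X_t)\ne h(X_t)$ is at most $\delta$ times its length, plus $O(d\log T)$. Summing over the blocks and intervals proves the lemma. ∎

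**Proof of Lemma 5.** Since $\rho<T=n(1)$, taking $\gamma=1$ in the definition of $\rho$ gives
$$\rho\ge D(1+T/B)\ge1. \tag{7}$$
Given $X_t$, the output $\pi_t$ is independent of $Y_t$. Therefore
$$R=\mathbb E\sum_t\Delta_t\,\ell(\pi_t,h_t^*(X_t))\ge\mathbb E\sum_t\Delta_tu_t\ge0 .$$
By (1),
$$\mathbb E\sum_t\Delta_t\bar u_t\le2R+1. \tag{8}$$

*Part 1: from counts to ranks.* Let $r_t=|\{s\in[T]:\Delta_s\le\Delta_t\}|$. Consider a level that occurs in $m$ rounds. Its counts $c_t$ are $1,\dots,m$. If we sort these rounds by increasing margin, the $i$-th of them has $r_t\ge i$. So $\sum c_t\le\sum r_t$ over the level. Since $\bar u_t$ is constant on the level and $\xi_t\le1$,
$$W\le\sum_t\bar u_t(1+4r_t/b).$$

*Part 2: from ranks to the profile.* Given $\Delta_t$, the variable $r_t-1$ is a sum of independent indicators with total mean at most $n(\Delta_t)$. Thus $\mathbb E[e^{r_t-1}\mid\Delta_t]\le e^{2n(\Delta_t)}$, and so $\Pr(r_t-1-2n(\Delta_t)\ge x)\le e^{-x}$. Integrating over $x\ge\ln T$ gives
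$$\mathbb E\big(r_t-1-\ln T-2n(\Delta_t)\big)_+\le1/T .$$
Now use $\bar u_t\le1$ and $b\ge1+\ln T$ to get
$$\mathbb EW\le\mathbb E\sum_t\bar u_t\Big(5+\frac{8n(\Delta_t)}b\Big)+4 .$$
With $\psi(\gamma)=D(1+n(\gamma)/B)$, this implies
$$D\ \mathbb EW\le8\lambda\ \mathbb E\sum_t\bar u_t\psi(\Delta_t)+4D. \tag{9}$$

*Part 3: the critical margin.* The set $I=\{\gamma\in(0,1]:\gamma n(\gamma)>\rho\}$ is an interval containing $1$. Let $\gamma_0=\inf I$, which is at least $\rho/T>0$.

By the definition of $\rho$, every $\gamma\in I$ satisfies $\psi(\gamma)\le\rho\gamma$. Since $\psi$ is nondecreasing, every $\gamma\in[0,1]$ satisfies
$$\psi(\gamma)\le\rho\max\{\gamma,\gamma_0\}\le\rho\big(\gamma+\gamma_0\mathbb I\{\gamma<\gamma_0\}\big).$$

For $\gamma<\gamma_0$ we have $\gamma\sum_t\Pr(\Delta_t\le\gamma)\le\gamma n(\gamma)\le\rho$. Letting $\gamma\uparrow\gamma_0$ gives $\gamma_0\sum_t\Pr(\Delta_t<\gamma_0)\le\rho$. Together with (7) and (8),
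$$\mathbb E\sum_t\bar u_t\psi(\Delta_t)\le\rho(2R+1+\rho)\le2\rho(R+\rho).$$
Substitute this into (9), and use $4D\le4\rho^2$. ∎

**Proof of Theorem 2(1).** If $d\mathcal S>B$, then $\Phi(d\mathcal S,L^*)=T$ and there is nothing to prove. Otherwise let $S'=\min\{T,\mathcal S(J+1)\}$. The stationary segments form an $(\mathcal S,0)$-partition, so Lemma 4 gives
$$\mathbb EL_{S'}\le L^*+O(d\mathcal S\log^2T).$$

Conditioned on the data, the advice and labels are fixed. Theorem 1 then bounds the learner's expected loss by an increasing concave function of $L_{S'}$, with $D=O(d\mathcal S\log^2T)$. Take expectations and apply Jensen's inequality. Because $d\mathcal S\le B\le T$, the additive term $O(d\mathcal S\log^2T)$ contributes $\tilde O(d\mathcal ST/B)$. ∎

**Proof of Theorem 2(2) and Theorem 3.** Fix an $(S,\delta)$-partition, and let $D=dS$ and $\rho=\rho(D)$. We show that
$$\mathrm{Reg}\le12\delta T+O(\log^5T)\,\rho. \tag{10}$$

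This is immediate if $\rho\ge T$. If $\rho<T$ and $b<1+\ln T$, then (7) gives $T\le B\rho=O(\log^4T)\rho$, and (10) is again immediate. So we may assume the hypotheses of Lemma 5.

Let $j$ be the smallest index with $2^j\ge\min\{T,S(J+1)\}$. Both tracker $j$ and the master have parameter at most $\theta D$, where
$$\theta=2(J+1)\Lambda/d=O(\log^2T).$$
Compare the tracker with the sequence from Lemma 4, and compare the master with its input $j$. In either case, let $R$ and $R_0$ be the expected losses of the unit and of its comparator, each minus $L^*$.

Conditioned on the data, the sequence of comparator indices is fixed, so Lemma 2 applies. Average over the data, and use Jensen's inequality, Lemma 5 and (7):
$$R\le R_0+5\sqrt{20\theta\lambda\rho(R+\rho)}+2\theta\lambda\rho\le R_0+\frac{R+\rho}2+252\,\theta\lambda\rho .$$
Hence $R\le2R_0+505\,\theta\lambda\rho$.

For the tracker, $R_0\le3\delta T+O(D\log^2T)$. For the master, $R_0$ is the tracker's $R$. Since $\theta\lambda=O(\log^5T)$, the bound (10) follows from Lemma 1 and (7).

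The $(\mathcal S,0)$-partition into stationary segments gives Theorem 2(2). For Theorem 3, fix $S\in[T]$ and cut $[0,\mathcal V]$ into $S$ equal pieces. Group each round $t$ by the piece that contains $\sum_{s=2}^t\|P_s-P_{s-1}\|_{\mathrm{TV}}$. This is an $(S,\mathcal V/S)$-partition, so (10) gives Theorem 3. ∎

**Proof of Corollary 1.** We have $T\gamma^\kappa\le n(\gamma)\le C_0T\gamma^\kappa$. So, up to constants, $\rho(D)$ equals
$$\sup_\gamma\min\{T\gamma^{1+\kappa},D/\gamma\}+T\sup_\gamma\min\{\gamma^{1+\kappa},\gamma^{\kappa-1}D/B\}.$$
The first supremum is attained at $\gamma=(D/T)^{1/(2+\kappa)}$. The second is attained at $\gamma=\sqrt{D/B}$ if $\kappa\le1$, and at $\gamma=1$ if $\kappa\ge1$. ∎

## C Proof of Theorem 4 (Lower Bound)

### C.1 The Hard Instances

Fix $\gamma\in(0,1]$ and a number $\bar n\in(0,T]$, and put $\mu=\bar n/(64T)$. All rounds share a finitely supported marginal $P_X$, which gives mass $1-\mu$ to a point $x_0$.

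Fix a base classifier $h_0$. The label of $x_0$ is always $h_0(x_0)$. At every other point, the label equals the current Bayes label with probability $(1+\gamma)/2$.

A *$(G,M)$-design* consists of $GM$ disjoint cells, arranged in $G$ groups of $M$. Each cell $C$ is a set of pairs $(t,x)$ with $x\ne x_0$. All cells have the same weight $\nu=\sum_{(t,x)\in C}P_X(x)$, and we require $GM\nu\ge\mu T/2$.

Independently in each group, we flip no cell with probability $1/2$, and otherwise flip one cell chosen uniformly. The Bayes label of $x$ in round $t$ is $1-h_0(x)$ if $(t,x)$ lies in a flipped cell, and $h_0(x)$ otherwise. Define
$$M_0=\Big\lceil\frac{32\gamma^2\min\{B,\mu T\}}G\Big\rceil,\qquad \Psi(\bar n,\gamma)=\min\Big\{\gamma\bar n,\ \frac G\gamma\Big(1+\frac{\bar n}B\Big)\Big\}.$$

**Lemma 6.** For every $(G,M)$-design with $M\ge M_0$ and every learner, some choice of flips gives regret at least $\mu T\gamma/(8M)$ against the Bayes classifiers. For $M=M_0$, this is at least $2^{-16}\Psi(\bar n,\gamma)$. The lemma does not require $B\le T$.

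**Proof.** The transcript consists of the learner's random seed, the instances and the queried labels. Let $\hat y_t(x)$ be the prediction the learner would make if $X_t=x$. It is determined by the seed and the earlier rounds. For a cell $C$, let $Q_C$ be the number of queried rounds $t$ with $(t,X_t)\in C$, and let
$$F_C=\frac1\nu\sum_{(t,x)\in C}P_X(x)\,\mathbb I\{\hat y_t(x)\ne h_0(x)\}\in[0,1].$$
Given the flips, cell $C$ contributes regret $\gamma\nu\,\mathbb EF_C$ if it is not flipped, and $\gamma\nu\,\mathbb E[1-F_C]$ if it is. All other contributions are nonnegative.

Let $\mathbb P^0_C$ be the law of the transcript given that the group of $C$ has no flip. Let $\mathbb P^1_C$ be its law given that $C$ is flipped. Write $\tau_C$ for the total variation distance between them. The regret, averaged over the flips, is at least
$$\gamma\nu\sum_C\Big(\frac12\,\mathbb E^0_CF_C+\frac1{2M}\,\mathbb E^1_C[1-F_C]\Big)\ge\frac{\gamma\nu}{2M}\sum_C(1-\tau_C). \tag{11}$$

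We claim that $\tau_C\le2\gamma\sqrt{\mathbb E^0_CQ_C}$. By convexity of total variation and Jensen's inequality, it suffices to prove this with the flips of the other groups fixed. The two environments then differ only in the labels inside $C$.

- If $\gamma\le1/2$, each query in $C$ contributes KL divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. The claim follows from the chain rule and Pinsker's inequality.
- If $\gamma>1/2$, couple the two runs until the first query in $C$. The distance is at most $\min\{1,\mathbb E^0_CQ_C\}\le2\gamma\sqrt{\mathbb E^0_CQ_C}$.

A group has no flip with probability $1/2$, so $\mathbb E^0_CQ_C\le2\,\mathbb EQ_C$. Also $\sum_C\mathbb EQ_C\le\min\{B,\mu T\}$. By concavity of the square root,
$$\frac1{GM}\sum_C\tau_C\le2\gamma\sqrt{\frac{2\min\{B,\mu T\}}{GM}}\le\frac12 .$$
So (11) is at least $G\nu\gamma/4\ge\mu T\gamma/(8M)$.

Finally, $\lceil x\rceil\le\max\{1,2x\}$ for $x>0$. Therefore
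$$\frac{\mu T\gamma}{8M_0}\ge\min\Big\{\frac{\mu T\gamma}8,\ \frac G{512\gamma}\max\Big\{1,\frac{\mu T}B\Big\}\Big\}\ge2^{-16}\Psi(\bar n,\gamma).\qquad∎$$

We use two designs.

**The temporal design.** Let $|\mathcal H|\ge3$ and $1\le G\le T/2$. A classifier has only one complement, so some $h_0,h_1\in\mathcal H$ agree at a point $x_0$ and disagree at a point $x_1$. Give $x_1$ mass $\mu$.

We have $GM_0\le G+32\mu T\le T$. Take $GM_0$ consecutive time slots of length $\lfloor T/(GM_0)\rfloor$, which cover at least $T/2$ rounds. Each slot, paired with $x_1$, is a cell. The Bayes classifier is always $h_0$ or $h_1$, and $\mathcal S\le2G+1$.

**The spatial design.** Let $S\in[T]$ and $k,M\ge1$. Spread mass $\mu$ uniformly over $k$ disjoint sets of $M$ points, and let $h_0=0$ on the support. Take $S$ consecutive blocks of $\lfloor T/S\rfloor$ rounds, and a cell for each pair of a block and a point. The cells of one block and one set form a group, so $G=Sk$.

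After the last block we keep that block's distribution. Lemma 6 still applies, because its proof uses only the transcript up to the last round that belongs to a cell. So $\mathcal S\le S$.

Every Bayes classifier labels at most one point of each set by $1$. Thus at most $(M+1)^k$ classifiers occur. Between two blocks, the conditional probability changes by $\gamma$ on at most $2k$ points, each of mass $\mu/(kM)$. Hence
$$\mathcal V\le2(S-1)\gamma\mu/M. \tag{12}$$

Halfspaces in $\mathbb R^{d-1}$ realize this design with $k=\lfloor(d-1)/2\rfloor\ge d/4$ and any $M$. Place all the points, including $x_0$, at $(s,s^2,\dots,s^{d-1})$ for distinct integers $s$. A nonempty set $E$ of at most $k$ of these integers is cut out by $\prod_{a\in E}(s-a)^2\le1/2$, which is an affine inequality in the coordinates. The empty set is cut out by a distant halfspace.

### C.2 Proof of Theorem 4

**Parts 1 and 2, switching case.** Choose $\gamma$ that attains at least half the supremum defining $\rho(G)$, and let $\bar n=n(\gamma)$. In each round the margin is $\gamma$ with probability $\mu\le n(\gamma)/T$, and $1$ otherwise. So every instance has profile $n$. Lemma 6 gives regret at least $2^{-17}\rho(G)$.

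For part 1, use the temporal design with $G=\lfloor(S-1)/2\rfloor\ge S/4$. For part 2, use the spatial design with $G=Sk\ge dS/4$.

**Part 2, variation case.** Let $S$ be the smallest element of $[T]$ with $\rho(dS)\ge TV/S$. It exists because $\rho(dT)=T$. Then $\rho_V\le2\rho(dS)$.

Use the spatial design with $\gamma$ and $\bar n$ as above, and with
$$M=\max\{M_0,\lceil2(S-1)\gamma\mu/V\rceil\}.$$
By (12), $\mathcal V\le V$. If $M=M_0$, the regret is $\Omega(\rho(dS))$ as before. Otherwise $S\ge2$ and $M\le4(S-1)\gamma\mu/V$. By Lemma 6 and the minimality of $S$, the regret is then at least
$$\frac{TV}{32(S-1)}\ge\frac{\rho(d(S-1))}{32}\ge\frac{\rho(dS)}{64}.$$

**Part 3.** Use the same designs and the same values of $G$ as in the switching case. The choice $(\bar n,\gamma)=(T,1)$ has no noise, so $L^*=0$. It satisfies $\Psi(T,1)\ge\min\{T,GT/B\}$. There are three cases.

- If $2G>B$, then $\Psi(T,1)\ge T/2$.
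- If $L<2G\le B$, then $\sqrt{GL}+L\sqrt{G/B}\le3G\le3\Psi(T,1)$.
- If $2G\le\min\{L,B\}$, consider also $\bar n=L$ and $\gamma=\sqrt{G/L+G/B}\le1$. This instance has $L^*\le\mu T\le L$, and
$$\Psi(L,\gamma)=L\gamma\ge\big(\sqrt{GL}+L\sqrt{G/B}\big)/\sqrt2 .$$

In every case one of the choices has $\Psi\ge\Phi(G,L)/4$. Lemma 6 completes this part.

**Part 4.** Let $k=\lfloor\ln N/\ln(T+1)\rfloor$. If $k=0$, use the temporal design with $G=\lfloor(S-1)/2\rfloor$, which needs two classifiers. If $k\ge1$, use the spatial design with $G=Sk$. Since $M_0\le T$, it needs at most $(T+1)^k\le N$ classifiers. In both cases
$$G\ge\frac S4\max\Big\{1,\frac{\ln N}{\ln(T+1)}\Big\}.$$
Let these classifiers be the experts, repeating some if necessary. The advice is a function of $X_t$, so Lemma 6 applies to any learner that sees the advice.

We follow the three cases of part 3, with one change. For the choice $\bar n=L$, build the design on the horizon $L$ in place of $T$. This is possible because $G\le L/2$, and because $S\le G$ in the spatial design. Then append $T-L$ rounds in which all experts are correct.

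Every realization now has $L_S\le L$. The Bayes classifiers form an expert sequence with at most $S$ segments, so their loss is at least $L_S$. Hence the average of $\mathrm{Reg}(S)$ over the realizations is $\Omega(\Phi(G,L))$, and some fixed realization attains this bound. ∎
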